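# Egalitarian Pairwise Kidney Exchange: An Elementary Proof of the Cubic Time Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Liu, Huang and Tang showed that the Lorenz-dominant utility profile of a pairwise kidney exchange with 0-1 preferences is the outcome of water-filling, and that it can be found in $O(n^3)$ time on any undirected graph with $n$ vertices. Their proof uses polymatroids, the Gallai-Edmonds theorem and the parametric flow algorithm of Gallo, Grigoriadis and Tarjan. We give a short proof of both statements that quotes only Birkhoff's theorem on doubly stochastic matrices. The main simplification is that breakpoints need not be searched for. We raise the water level in fixed steps of $1/n^2$ and restore it by a local transfer rule. When a group of patients falls behind, its average utility is exactly the egalitarian utility of each member. The algorithm is deterministic and uses integers of $O(\log n)$ bits.

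**Keywords:** Kidney Exchange, Lorenz Dominance, Water-Filling, Push-Relabel

## 1. INTRODUCTION

In a pairwise kidney exchange, two patients swap their incompatible donors. The possible swaps are the edges of a graph on the patient-donor pairs, and an outcome is a matching. Since some patients may have to be left out, it is natural to draw the matching by lottery and to make the chances of a transplant as large and as equal as possible.

Roth, Sönmez and Ünver [17] proved that one profile of chances is best in a strong sense: it Lorenz-dominates all others. Their construction minimizes a ratio over exponentially many sets. Li, Liu, Huang and Tang [15] (LLHT from now on) identified this profile with the outcome of water-filling and computed it in $O(n^3)$ time.

Much of the work behind that bound is done by the parametric flow algorithm of [8]. To locate all breakpoints within the time of one maximum flow, it recursively splits the parameter interval, contracts the network, and runs two flow computations concurrently in opposite directions. We show that kidney exchange needs none of these steps.

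### 1.1 Our Contribution

We reprove Theorems 1 and 3 of [15] for all undirected graphs.

1. (Section 2) We reduce the problem to sharing certain vertices among odd sets. The reduction is classical. We prove it, with its running time, so that no matching theory is assumed.
2. (Section 3) We show by counting that a locally balanced sharing gives the Lorenz-dominant profile, and that water-filling returns this profile.
3. (Section 4) We compute the profile in $O(n^3)$ time in one pass over a fixed grid of water levels. A single chain of inequalities shows that the answer is exact. This is the main point of the paper.
4. (Section 5) We compare the argument with those of [15] and [17].

### 1.2 Other Related Work

The bipartite egalitarian solution is due to Bogomolnaia and Moulin [4]. General existence results appear in Dutta and Ray [5] and Tamir [18]. Obtaining the fair point by minimizing a sum of squares, and recognizing it by its tight level sets, is Fujishige's idea [7], which extends Megiddo's work on flows [16]. Section 3 specializes that idea. Lemma 1 is Edmonds' blossom algorithm [6] written with unrooted trees, and Lemma 2 follows [17].

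Section 4 also has familiar ingredients. Heights, pointers and sweeps come from the push-relabel method [11], and cutting at an unused height is its standard gap rule. Pushing across two edges at once appears in [1]. Keeping the heights as a parameter grows is due to [8], and sequences of parameter values are studied further in [12, 13]. Goldberg [10] used the spacing of fractions to make a density search exact. Our contribution is to combine these so that neither a breakpoint search nor a flow subroutine is needed.

Among later treatments, García-Soriano and Bonchi [9] use minimum cut computations to solve the bipartite case in $O((n^2+mn^{2/3})\log^2 n)$ expected time, where $m$ is the number of edges, and they reduce general graphs to that case. Beines et al. [2] simplify parametric minimum cut by finding the breakpoints in increasing order, in $O(n^2m)$ time. Chang, Khare and Shmoys [14] revisit polynomial solvability using the Gallai-Edmonds theorem and circulations. Their shortcut for the lowest utility (their equation (7)) inspects only neighborhoods of single odd components. As we read it, this misses the value $3/4$ on the seven-vertex path, so it cannot replace Section 4.

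### 1.3 Problem Description

Let $G=(V,E)$ be an undirected graph with $n\ge1$ vertices. A *lottery* is a probability distribution over the matchings of $G$. Its *utility profile* $x\in\mathbb R^V$ gives the probability $x_v$ that each vertex $v$ is matched. Let $\mathcal P$ be the set of these profiles.

For $U\subseteq V$, write $x(U)=\sum_{v\in U}x_v$, and let $\operatorname{rank}(U)$ be the largest number of vertices of $U$ covered by one matching. Taking expectations shows that $\mathcal P$ is contained in
$$\mathcal P_{\rm rank}=\{y\ge0 : y(U)\le\operatorname{rank}(U)\text{ for all }U\subseteq V\}.$$

**Definition 1.** Let $X(t)$ and $Y(t)$ be the sums of the $t$ smallest entries of $x$ and $y$. Then $x$ *Lorenz-dominates* $y$ if $X(t)\ge Y(t)$ for all $t$, strictly for some $t$. A member of a set is *Lorenz-dominant* if it Lorenz-dominates every other member.

Two vectors cannot dominate each other, so a Lorenz-dominant member is unique if it exists.

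## 2. PRELIMINARIES

### 2.1 Blossoms

A nonempty set $C\subseteq V$ is *factor-critical* if $G[C-z]$ has a perfect matching for every $z\in C$. Such a set has odd size, and a single vertex is an example. A vertex is *adjacent* to $C$ if it has a neighbor in $C$.

**Lemma 1.** *In $O(n^3)$ time one can partition $V$ into sets $R$, $A$ and a family $\mathcal C$ of factor-critical sets, called blossoms, and find an injection $\varphi:A\to\mathcal C$, such that*

*(a) $G[R]$ has a perfect matching;*

*(b) each $a\in A$ is adjacent to $\varphi(a)$;*

*(c) every edge leaving a blossom ends in $A$.*

**Proof.** We maintain the partition, a perfect matching of $G[R]$, and a forest whose nodes are the blossoms and whose links are the elements of $A$. Each $a\in A$ links two blossoms adjacent to it. Initially every vertex is a blossom.

Rooting the trees and sending each link to its child end gives an injection $\varphi$ satisfying (b). For a tree $T$, let $V_T$ consist of its links and the vertices of its blossoms. If $u$ lies in a blossom of $T$, then $V_T-u$ has a perfect matching: root $T$ at that blossom, match each link $a$ into $\varphi(a)$, and finish inside each blossom.

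While (c) fails, take an edge $uv$ with $u$ in a blossom $C$ of a tree $T$ and $v\notin C\cup A$. There are three cases.

- *Grow:* $v\in R$, with mate $w$. Remove both from $R$, make $\{w\}$ a blossom, and let $v$ link it to $C$.
- *Shrink:* $v$ lies in another blossom of $T$. The blossoms and links on the tree path, closed up by $uv$, form an odd cycle of factor-critical sets. Their union is factor-critical: to miss $z$, skip the set containing $z$, pair the other sets by edges of the cycle, and finish inside each set. Contract the path into this one blossom.
- *Augment:* $v$ lies in a blossom of another tree $T'$. Combine $uv$ with perfect matchings of $V_T-u$ and $V_{T'}-v$, and move $V_T\cup V_{T'}$ to $R$.

Augment removes two trees, and the other steps preserve their number. So the Augment steps divide the run into $O(n)$ phases, and it suffices to spend $O(n^2)$ time on each.

Every Grow or Shrink takes $O(n)$ time and enlarges the union of the blossoms, so a phase has at most $n$ of them. To find the edges $uv$, scan each vertex of that union once per phase. An edge already scanned from $u$ can violate (c) again only if $v$ moves from $A$ into a blossom, and it will then be scanned from $v$. Finally, store the cycle of each Shrink. Augment then builds its matchings by recursion through $O(n)$ nested sets, at cost $O(n)$ each. ∎

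### 2.2 Assignments

Fix the partition of Lemma 1. An *assignment* $f$ divides each $a\in A$ into shares $f(a,C)\ge0$ among the blossoms adjacent to it, so that
$$\sum_C f(a,C)=1\quad(a\in A),\qquad f(C):=\sum_a f(a,C)\le1\quad(C\in\mathcal C).$$
For example, $\varphi$ defines an assignment. We say that $C$ *holds* $a$ if $f(a,C)>0$. The *utility* of $C$ is
$$u_f(C)=\frac{|C|-1+f(C)}{|C|}.$$
Let $x^f\in\mathbb R^V$ equal $u_f(C)$ on each blossom $C$, and $1$ on $A\cup R$.

**Lemma 2.** *For every assignment $f$, we have $x^f\in\mathcal P$.*

**Proof.** Birkhoff's theorem [3] says that a doubly stochastic matrix is a convex combination of permutation matrices. Make $f$ doubly stochastic by adding $|\mathcal C|-|A|$ rows that share each column's deficit equally. The theorem gives a random injection of $A$ into adjacent blossoms that hits $C$ with probability $f(C)$.

Match each $a$ into its image. In each blossom that is not hit, leave a uniformly random vertex unmatched. Complete the matching inside the blossoms and $R$. Then $A\cup R$ is covered, and a vertex of $C$ is missed with probability $(1-f(C))/|C|$. ∎

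For a family $S\subseteq\mathcal C$, let $V(S)$ be its union, let $N(S)$ be the set of vertices of $A$ adjacent to a member of $S$, and put
$$b(S)=|V(S)|-|S|+|N(S)|.$$
Call $S$ *closed* under $f$ if it contains all holders of vertices of $N(S)$. Members of $S$ receive shares only from $N(S)$, so
$$x^f(V(S))\le b(S),\quad\text{with equality if and only if $S$ is closed under $f$.}\tag{1}$$

## 3. WATER-FILLING VIA BALANCED ASSIGNMENTS

The *water-filling algorithm* of [15] starts from $y=0$ and raises all unfrozen coordinates at the same speed. A coordinate freezes as soon as it belongs to a *tight* set, meaning a set $U$ with $y(U)=\operatorname{rank}(U)$.

**Definition 2.** An assignment $g$ is *balanced* if $u_g(D)\le u_g(C)$ whenever $D$ holds a vertex adjacent to $C$.

In a balanced assignment, every family $\{C:u_g(C)\le\lambda\}$ is closed.

A balanced assignment exists. By compactness, some assignment $g$ minimizes $\sum_C|C|\,u_g(C)^2$. Suppose that $D$ holds a vertex $a$ adjacent to $C$ and $u_g(C)<u_g(D)$. Then $g(C)<1$, so a little of $a$ can be moved from $D$ to $C$. This changes the sum at rate $2(u_g(C)-u_g(D))<0$, a contradiction.

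**Theorem 1.** *Let $g$ be a balanced assignment. Then $x=x^g$ is the unique Lorenz-dominant vector of both $\mathcal P$ and $\mathcal P_{\rm rank}$, and the water-filling algorithm returns $x$.*

**Proof.** By Lemma 2, $x\in\mathcal P\subseteq\mathcal P_{\rm rank}$. We first show that every set $L_\lambda=\{v:x_v\le\lambda\}$ is tight for $x$.

For $\lambda<1$ we have $L_\lambda=V(S)$ with $S$ closed. Blossoms are odd, so by Lemma 1(c), a matching that covers a whole member of $S$ joins it to $N(S)$. Thus every matching misses at least $|S|-|N(S)|$ vertices of $V(S)$. By (1), $\operatorname{rank}(L_\lambda)\le b(S)=x(L_\lambda)$, so $L_\lambda$ is tight. Adding a vertex with $x_v=1$ to a tight set keeps it tight, since the rank grows by at most one. Hence $V$ is tight too.

Now let $y\in\mathcal P_{\rm rank}$. For $t=|L_\lambda|$,
$$Y(t)\le y(L_\lambda)\le x(L_\lambda)=X(t).\tag{2}$$
These values of $t$ include $0$ and $n$. Between consecutive ones, $X$ is linear and $Y$ is convex. Hence $Y\le X$ everywhere.

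If $Y=X$, then $y$ is a rearrangement of $x$, and by (2) the two vectors have equal sums on each set $\{v:x_v=\lambda\}$. So $y\cdot y=x\cdot x=x\cdot y$, which gives $y=x$. This proves dominance.

Finally, consider the vector $z$ with $z_v=\min(x_v,\lambda)$, for $\lambda\ge0$. If $x_v\le\lambda$, then $v$ lies in $L_\lambda$, which is tight for $z$. If $x_v>\lambda$, then $z(U)<x(U)\le\operatorname{rank}(U)$ for every $U\ni v$. So water-filling follows these vectors as $\lambda$ grows, and freezes $v$ exactly at level $x_v$. ∎

## 4. AN EFFICIENT ALGORITHM VIA A FIXED GRID

### 4.1 The Algorithm

Put $\varepsilon=1/n^2$. We keep an assignment $f$, a water level $\lambda$, and an integer *height* $h(C)$ for each blossom. Initially $f$ is given by $\varphi$, and the level and all heights are $0$. A blossom is *short* if $u_f(C)<\lambda$.

While $\lambda\le1$, perform the following round.

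1. **Sweep.** Visit the blossoms from highest to lowest, breaking ties arbitrarily. While the visited blossom $C$ is short and some $a$ adjacent to $C$ has a holder $D$ with $h(D)<h(C)$, transfer
$$\min\{f(a,D),\ |C|(\lambda-u_f(C))\}$$
from $f(a,D)$ to $f(a,C)$. If $C$ remains short, interrupt the sweep.
2. **Raise or lift.** If the sweep was not interrupted, *raise* $\lambda$ by $\varepsilon$. If it was interrupted at $C$, *lift* $C$ by adding one to $h(C)$.
3. **Delete.** If a blossom now has height $n$, then some $r\in\{0,\dots,n-1\}$ is the height of no blossom, since there are at most $n$ blossoms. Let $S$ be the family of blossoms higher than $r$. Output the average
$$\rho=x^f(V(S))/|V(S)|$$
for every vertex of $V(S)$. Delete $S$ from $\mathcal C$ and $N(S)$ from $A$.

At the end, output $1$ for all other vertices of $G$.

**Example.** In a star with three leaves, $A$ is the center, the leaves are the blossoms, and $\varepsilon=1/16$. The leaves can all reach level $5/16$, but not $6/16$. At that level they are deleted together. Although every share is a multiple of $1/16$, their average is exactly $1/3$.

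### 4.2 Proof of Correctness

From now on, $N$, $b$ and closedness refer to the surviving parts of $\mathcal C$ and $A$. If $S$ is closed under an assignment, then no positive share joins the deleted part to the surviving part. The assignment therefore restricts to an assignment of the survivors, with the same utilities and holders, and (1) still holds for it.

Let $p(a)$ be the least height of a holder of $a$ under $f$.

**Lemma 3.** *Throughout the run, $f$ is an assignment, and:*

*(i) $p(a)$ never decreases, and $h(C)\le p(a)+1$ whenever $a$ is adjacent to $C$;*

*(ii) no blossom is short just before a raise;*

*(iii) at each deletion, $S$ is closed under $f$ and $\rho<\lambda$.*

**Proof.** We use induction along the run. A transfer leaves its recipient with utility at most $\lambda\le1$, so $f$ remains an assignment. By (iii), deletions also preserve this.

(i) A new holder of $a$ is higher than an existing one. A blossom $C$ is lifted only when $h(C)\le p(a)$ for all adjacent $a$.

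(ii) A blossom loses shares only to higher blossoms, and these are visited before it.

(iii) By (i), a holder of a vertex of $N(S)$ has height at least $r$. Height $r$ is unused, so the holder lies in $S$. Each member of $S$ has been lifted, and was short at that time. Since then it has gained only up to the current level, so its utility is at most $\lambda$. The member just lifted is still short, so $\rho<\lambda$. ∎

**Lemma 4.** *The algorithm outputs $x^g$, where $g$ is any balanced assignment.*

**Proof.** We show by induction that each deleted family $S$ is closed under $g$ and has $u_g=\rho$ on all its members. In particular, $g$ remains a balanced assignment of the survivors.

While blossoms survive, let $\mu$ be their least utility under $g$, and let $T$ be the family attaining it. As $T$ is closed under $g$, applying (1) to $g$ and to $f$ gives
$$\mu=\frac{b(T)}{|V(T)|}\ge\min_C u_f(C).$$
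So $\mu$ is a fraction with denominator at most $n$, and by Lemma 3(ii), $\mu\ge\lambda$ just before each raise. Deletions cannot decrease $\mu$, so $\mu\ge\lambda-\varepsilon$ at all times.

When $S$ is about to be deleted, (1) and Lemma 3(iii) give
$$\lambda-\varepsilon\ \le\ \mu\ \le\ \frac{x^g(V(S))}{|V(S)|}\ \le\ \frac{b(S)}{|V(S)|}\ =\ \rho\ <\ \lambda.\tag{3}$$
Distinct fractions with denominators at most $n$ differ by at least $\varepsilon$. Hence $\mu=\rho$, and the two inequalities between them are equalities. The first says that $u_g=\rho$ throughout $S$. The second says that $S$ is closed under $g$. This completes the induction.

At termination $\lambda=1+\varepsilon$, so any surviving blossom has $u_g=1$. The vector $x^g$ also equals $1$ outside the original blossoms. ∎

### 4.3 Running Time

There are $n^2+1$ raises and at most $n^2$ lifts, hence $O(n^2)$ rounds. Store the shares, the totals $f(C)$ and, for each vertex $a$ and height $j$, a doubly linked list of the holders of $a$ at height $j$. Bucket sorting the blossoms takes $O(n)$ time per round. Updating the lists takes $O(n)$ time per lifted or deleted blossom, and $O(1)$ per transfer.

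**Finding transfers.** By Lemma 3(i), $C$ can take a share of an adjacent $a$ exactly when $a$ has a holder at height $h(C)-1$, which is a constant-time test. If the test fails, it keeps failing until $C$ is lifted, since $p(a)$ never decreases. So $C$ keeps a pointer into the original list $A$, advances it past deleted, nonadjacent and failing vertices, and resets it only when lifted. This costs $O(n)$ per blossom and height, or $O(n^3)$ in all.

**Counting transfers.** A transfer either brings $C$ up to level $\lambda$ or empties the share $f(a,D)$. The first kind occurs at most $n$ times per round. After one of the second kind, $p(a)\ge h(C)-1\ge h(D)$, so $D$ cannot regain a share of $a$ until it is lifted. The second kind thus occurs at most once per triple $(a,D,h(D))$. Both counts are $O(n^3)$.

All shares, levels and transferred amounts are multiples of $\varepsilon$, because
$$|C|(\lambda-u_f(C))=|C|\lambda-|C|+1-f(C).$$
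Integers of $O(\log n)$ bits therefore suffice, with each output given as a fraction. Together with Lemmas 1 and 4 and Theorem 1, this proves the main theorem.

**Theorem 2.** *The Lorenz-dominant utility profile of any undirected graph with $n$ vertices can be computed exactly by a deterministic algorithm using $O(n^3)$ operations on integers of $O(\log n)$ bits.* ∎

**Remark (the lottery).** Like Theorem 3 of [15], Theorem 2 concerns the profile. To realize it, rerun the rounds on each deleted pair $(S,N(S))$ alone, starting from its last shares, with heights $0$ and $\lambda=\rho$, until a sweep finishes. No family $S'$ can be deleted in this run, since $b(S')<\rho|V(S')|$ would contradict (1) for $g$. At the end, the utilities in $S$ are at least $\rho$ and average $\rho$ over $V(S)$, so all equal $\rho$. The counts above give $O(n^2|S|)$ time per pair, or $O(n^3)$ in total. Lemma 2 converts the resulting assignment into a lottery. We do not claim the cubic bound for that conversion.

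## 5. RELATION WITH THE EARLIER PROOFS

The table shows what takes the place of each part of the LLHT proof.

| In [15] | Here |
|---|---|
| The matching matroid, its polytope, uncrossing of tight sets, and the convex-function criterion for majorization | A parity count and inequality (2) |
| The Gallai-Edmonds theorem and a maximum matching algorithm, both quoted | Lemma 1, proved directly |
| Equivalence of flow profiles and utility profiles, with the proof deferred to the full version | One direction only, Lemma 2 |
| The breakpoint algorithm of [8] and its monotonicity property, both quoted | One transfer rule on a fixed grid, and inequality (3) |

The ratio $b(S)/|V(S)|$ is the one that Roth, Sönmez and Ünver minimize. By (1), it is at least $\mu$ for every nonempty surviving family, and by (3), the deleted family attains $\mu$. So each deletion finds a minimizer of their ratio.

## 6. FUTURE WORK

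The flow stage of [15] takes $O(nm\log(n^2/m))$ time, which is better than cubic on sparse graphs. Our analysis gives no such improvement, because the algorithm visits all grid levels. It would be useful to skip idle levels while keeping the proof equally short. We have not compared the two algorithms experimentally.

## 7. REFERENCES

[1] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan. Improved algorithms for bipartite network flow. *SIAM Journal on Computing*, 23(5):906–933, 1994.

[2] A. Beines, M. Kaibel, P. Mayer, P. Mutzel, and J. Sauer. A simpler approach for monotone parametric minimum cut: Finding the breakpoints in order. arXiv:2410.15920, 2024.

[3] G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Univ. Nac. Tucumán Rev. Ser. A*, 5:147–151, 1946.

[4] A. Bogomolnaia and H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 72(1):257–279, 2004.

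[5] B. Dutta and D. Ray. A concept of egalitarianism under participation constraints. *Econometrica*, 57(3):615–635, 1989.

[6] J. Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17:449–467, 1965.

[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

[8] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55, 1989.

[9] D. García-Soriano and F. Bonchi. Fair-by-design matching. arXiv:1802.02562, 2018.

[10] A. V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley, 1984.

[11] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35(4):921–940, 1988.

[12] D. Gusfield and C. Martel. A fast algorithm for the generalized parametric minimum cut problem and applications. *Algorithmica*, 7:499–519, 1992.

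[13] D. Gusfield and É. Tardos. A faster parametric minimum-cut algorithm. *Algorithmica*, 11:278–290, 1994.

[14] C. S. Chang, A. Khare, and D. B. Shmoys. Optimizing for fairness in generalized kidney exchange: Theory and computations. arXiv:2605.20070, 2026.

[15] J. Li, Y. Liu, L. Huang, and P. Tang. Egalitarian pairwise kidney exchange: Fast algorithms via linear programming and parametric flow. In *AAMAS*, 2014.

[16] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7:97–107, 1974.

[17] A. E. Roth, T. Sönmez, and M. U. Ünver. Pairwise kidney exchange. *Journal of Economic Theory*, 125(2):151–188, 2005.

[18] A. Tamir. Least majorized elements and generalized polymatroids. *Mathematics of Operations Research*, 20(3):583–589, 1995.
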